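# Separable Subsamples Determine the Convergence Rate of AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds that AdaBoost needs to bring the exponential loss within $\varepsilon$ of its infimum on an arbitrary set of $m$ examples. For weak hypotheses with values in $\{-1,0,1\}$, the known bounds are either doubly exponential in $m$ or of order at least $\varepsilon^{-5}$. Mukherjee, Rudin and Schapire conjectured that $2^{O(m\ln m)}\varepsilon^{-1-o(1)}$ rounds suffice. We prove this conjecture without the $o(1)$ and give a matching lower bound: the worst case is $2^{m\log_2 m\pm O(m)}/\varepsilon$ for all $\varepsilon\le 1/(3m)$. Our upper bound applies to every dataset and depends on one quantity, the smallest margin of a separable subsample. We also show that AdaBoost converges at rate exactly $1/t$ on every non-separable dataset whose infimum is not attained, and we determine the leading constant within a factor of four.

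## 1 Introduction

AdaBoost [4] is greedy coordinate descent on the exponential loss, and its speed of convergence is a basic question in learning theory. The answer is classical when some combination of weak hypotheses separates the data with margin $\gamma$: the loss falls below $\varepsilon$ in $2\gamma^{-2}\ln(1/\varepsilon)$ rounds. For non-separable data this margin is zero. The loss may also have no minimizer, so the standard guarantees for coordinate descent do not apply.

Mukherjee, Rudin and Schapire [8] gave two bounds for the general case. For $m$ examples and hypotheses with values in $\{-1,0,1\}$, they read
$$2^{2^{O(m\ln m)}}\,\varepsilon^{-1}\qquad\text{and}\qquad 2^{O(m\ln m)}\,\varepsilon^{-5-o(1)}.$$
Their lower bounds are $\Omega(1/\varepsilon)$ on one dataset and $\Omega(2^m\ln(1/\varepsilon)/\ln m)$ on another. They conjectured that the two upper bounds can be combined, so that
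$$2^{O(m\ln m)}\,\varepsilon^{-1-o(1)}\tag{1}$$
rounds always suffice. This is the second conjecture of their paper. The first concerns reference combinations of bounded norm.

We prove (1) and determine the worst-case rate. The proof shows that the classical margin still controls AdaBoost on non-separable data, provided that it is measured on the hardest separable subsample.

### 1.1 Our Contribution

- We prove that $\lceil 2/(\gamma_*^2\varepsilon)\rceil$ rounds suffice on every dataset, where $\gamma_*$ is the smallest margin of a separable subsample. For hypotheses with values in $\{-1,0,1\}$, this is at most $\lceil 2m^{m+2}/\varepsilon\rceil$, which proves (1).
- We construct datasets with $\pm1$-valued hypotheses on which AdaBoost needs $m^m2^{-O(m)}/\varepsilon$ rounds, for every $\varepsilon\le1/(3m)$ and every way of breaking ties.
- For every non-separable dataset with an unattained infimum, we determine the asymptotic rate within a factor of four and the growth of the coefficients within a factor of two. Both constants in the rate are optimal.

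All three results extend to AdaBoost with shrinkage.

## 2 Related Work

**Convergence of AdaBoost.** Collins, Schapire and Singer [3] proved convergence to the infimum, and Bickel, Ritov and Zakai [2] obtained the rate $O(1/\sqrt{\ln t})$. Rätsch, Mika and Warmuth [10] proved linear convergence when a minimizer exists. The closest works to ours are [8] and Telgarsky [13]. Both split the examples into a hard core and a separable remainder, and both obtain a bound $C/\varepsilon$. Their constants depend on the curvature of the loss on the hard core, which our bound avoids. Both show on a three-example dataset that the order $1/\varepsilon$ cannot be improved.

**Margins.** On separable data, AdaBoost asymptotically attains at least half of the maximum margin [11]. Telgarsky [14] shows that shrinkage closes this gap, and obtains a positive margin outside the hard core on non-separable data. Ji and Telgarsky [7] identify the limiting direction of gradient descent on non-separable data. Theorem 4.3 gives an explicit margin guarantee for AdaBoost in that setting.

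**Condition Numbers.** The quantity $1/\gamma_*$ is a Hoffman constant [6], in the form described by Peña, Vera and Zuluaga [9]. A related polyhedral constant appears in [13]. Our splitting of a weight vector is a version of conformal decomposition [12]. Our lower bound uses the ill-conditioned sign matrices of Alon and Vu [1], which build on work of Håstad [5].

## 3 Convergence Bound

Examples $(x_i,y_i)$ and weak hypotheses $h_j$ define a matrix $M\in[-1,1]^{m\times N}$ by $M_{ij}=y_ih_j(x_i)$. We call $M$ *ternary* if its entries lie in $\{-1,0,1\}$, and *binary* if they lie in $\{-1,1\}$. To exclude trivial cases, we assume that $M\ne0$ and that no column of $M$ equals $\pm\mathbf 1$. Define
$$w_i(\lambda)=\frac1m e^{-(M\lambda)_i},\qquad L(\lambda)=\sum_{i=1}^m w_i(\lambda),\qquad L^*=\inf_\lambda L(\lambda).$$
Then $\nabla L(\lambda)=-M^\top w(\lambda)$.

AdaBoost starts at $\lambda_0=0$. In round $t\geq 0$, it selects a column or negated column of $M$ that has the largest inner product with $w(\lambda_t)$. Ties are broken arbitrarily. With $L_t=L(\lambda_t)$, put
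$$g_t=\|M^\top w(\lambda_t)\|_\infty,\qquad \delta_t=g_t/L_t,\qquad a_t=\operatorname{artanh}\delta_t,\qquad \alpha_t=\nu a_t .$$
The algorithm moves a distance $\alpha_t$ in the selected signed coordinate. The number $\delta_t<1$ is the *edge*, and $\nu\in(0,1]$ is the shrinkage. **Standard AdaBoost has $\nu=1$.** We write $\kappa=1-\nu/2$.

Our object of study is $T(\varepsilon)=\min\{t:G_t\le\varepsilon\}$, where $G_t=L_t-L^*$ and $0<\varepsilon<1$. We also use the path length $s_t=\sum_{k<t}\alpha_k$ and, when $L^*>0$, the relative gap $R_t=\ln(L_t/L^*)$.

### 3.1 Investigating the loss one round at a time

The following estimates are standard; compare [4, 11, 14].

**Lemma 3.1.** *In every round,*
$$\frac{L_{t+1}}{L_t}\le\frac{\cosh(a_t-\alpha_t)}{\cosh a_t}\le\min\Big\{1-\frac{\nu\delta_t^2}{2},\ e^{-\kappa\alpha_t\delta_t},\ \frac1{\cosh\alpha_t}\Big\}.$$

The first term in the minimum gives an upper bound on $T(\varepsilon)$ once we know that a large gap forces a large edge. The second bounds the squared step lengths by the decrease of the loss. It gives a lower bound on $T(\varepsilon)$ once we know that the trajectory must travel far while the gap is small.

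### 3.2 A New Convergence Bound

**Definition 3.2.** The *margin* of a nonempty set $I$ of examples is
$$\gamma(I)=\max_{\|\lambda\|_1\le1}\ \min_{i\in I}(M\lambda)_i=\min_{p}\|M^\top p\|_\infty ,\tag{2}$$
where $p$ ranges over probability vectors supported in $I$. The equality is the minimax theorem. We call $I$ *separable* if $\gamma(I)>0$, and we set
$$\gamma_*=\min\{\gamma(I): I\text{ is separable}\}.$$

**Remark 3.3.** Every nonzero row is a separable set by itself, so $0<\gamma_*\le1$ for every dataset. If the whole dataset is separable, $\gamma_*$ is its usual margin.

**Proposition 3.4.** *For every $\lambda$, with $g=\|\nabla L(\lambda)\|_\infty$,*
$$L(\lambda)-L^*\le\min\Big\{\frac{g}{\gamma_*},\ \frac{g^2}{\gamma_*^2\min_iw_i(\lambda)}\Big\}.$$

**Theorem 3.5.** *For every $M$,*
$$T(\varepsilon)\le\left\lceil\frac{2}{\nu\gamma_*^2}\,\min\Big\{\frac1\varepsilon,\ \frac{L^*}{\varepsilon}+\ln\frac1\varepsilon\Big\}\right\rceil .$$

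**Remark 3.6.** On separable data $L^*=0$, and we recover the bound of Freund and Schapire [4] with the same constant. The theorem also holds for any step that reduces the loss at least as much, including exact line search.

**Proof Sketch.** The full proof is in Appendix A.

**Step 1.** We split the current weights as $w=u+v$ with $u,v\ge0$. Here $u$ has the largest possible mass subject to $M^\top u=0$.

**Step 2.** The current combination is exactly optimal for the weights $u$. Further optimization can therefore gain at most $\|v\|_1$.

**Step 3.** Maximality of $u$ makes the support of $v$ separable. Hence $\|M^\top w\|_\infty=\|M^\top v\|_\infty\ge\gamma_*\|v\|_1$, and Lemma 3.1 gives the rate.

**Technical Novelty.** The analyses in [8, 13] partition the examples once and use strong convexity on the hard core. Their estimate of the curvature is exponentially small in the margins, which can themselves be exponential in $m$. We instead split the weights anew at every iterate. Because $0\le u\le w$, Step 2 needs no curvature.

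**Corollary 3.7.** *If $M$ is ternary and has rank $r$, then $\gamma_*^{-2}\le r^{r+2}$. Consequently,*
$$T(\varepsilon)\le\Big\lceil\frac{2r^{r+2}}{\nu\varepsilon}\Big\rceil\le\Big\lceil\frac{2m^{m+2}}{\nu\varepsilon}\Big\rceil ,$$
*and conjecture (1) holds.*

**Compared with Previous Works.** Table 1 lists the worst-case bounds. Since $r\le N$, Corollary 3.7 also gives a bound independent of the sample size for a fixed finite class.

*Table 1: Rounds needed by standard AdaBoost on ternary matrices with $m$ rows.*

| Source | Upper bound | Lower bound |
|---|---|---|
| [8] | $2^{2^{O(m\ln m)}}/\varepsilon$ | $\Omega(1/\varepsilon)$ |
| [8] | $2^{O(m\ln m)}/\varepsilon^{5+o(1)}$ | $\Omega(2^m\ln(1/\varepsilon)/\ln m)$ |
| Conjecture in [8] | $2^{O(m\ln m)}/\varepsilon^{1+o(1)}$ | |
| Corollaries 3.7 and 4.2 | $\lceil 2m^{m+2}/\varepsilon\rceil$ | $m^m2^{-O(m)}/\varepsilon$ |

### 3.3 Analysis

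The two results of this subsection are proved in Appendix D.

#### 3.3.1 Decision Stumps

A decision stump on $\mathbb R^d$ predicts $+1$ if a given coordinate exceeds a threshold, and $-1$ otherwise. For this class, the dependence on $m$ changes between two and three features.

**Proposition 3.8.** *Let the weak hypotheses be all decision stumps on $\mathbb R^d$.*

1. *If $d\le2$, then $T(\varepsilon)\le\lceil 8m^4/(\nu\varepsilon)\rceil$ on every sample.*
2. *If $d=3$, then for every $k\ge1$ there is a sample of size $m=3k+2$ with $\limsup_t tG_t\ge4^k/(\nu m)$.*

#### 3.3.2 Logistic Loss

The same splitting applies to $\ell(x)=\ln(1+e^{-x})$.

**Proposition 3.9.** *Run greedy coordinate descent on $\frac1m\sum_i\ell((M\lambda)_i)$ from zero. Let each step length be four times the largest absolute partial derivative. The loss is within $\varepsilon$ of its infimum after $\lceil(m+1)^2/(2\gamma_*^2\varepsilon)\rceil$ rounds.*

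## 4 Tightness of Our Bounds

### 4.1 The worst case

Two contradictory examples suffice to turn any separable problem into one with the slow rate of Theorem 3.5.

**Theorem 4.1.** *Let $A$ be a binary matrix whose $n$ rows are separable with margin $\gamma$. Let $m=n+2$ and*
$$M=\begin{pmatrix}A&A\\ \mathbf 1^\top&-\mathbf 1^\top\\ -\mathbf 1^\top&\mathbf 1^\top\end{pmatrix}.\tag{3}$$
*For every $\varepsilon\le1/(3m)$ and every way of breaking ties,*
$$T(\varepsilon)\ge\frac1{\nu m^6\gamma^2\varepsilon}.$$

**Corollary 4.2.** *Let $T_m(\varepsilon)$ be the largest value of $T(\varepsilon)$ over ternary matrices with $m\ge6$ rows. Uniformly in $\nu\in(0,1]$ and $\varepsilon\le1/(3m)$,*
$$T_m(\varepsilon)=\frac{2^{m\log_2m\pm O(m)}}{\nu\varepsilon}.$$
*Moreover, $T_m(\varepsilon)\ge2^{\frac12m\log_2m-O(m)}/(\nu\varepsilon)$ for all $\varepsilon\le1/11$. Both lower bounds hold for binary matrices.*

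Thus the exponent $m\ln m$ in (1) is necessary even at constant accuracy. The proofs are in Appendix B.

### 4.2 Capturing the rate on each dataset

The *hard core* $F$ is the set of examples $i$ such that $u_i>0$ for some $u\ge0$ with $M^\top u=0$. Let $Z$ be its complement. If $F=\emptyset$, the data are separable. If $Z=\emptyset$, the infimum is attained. Convergence is linear in both cases [4, 10, 13]. In the remaining case, define
$$\gamma_\infty=\max\Big\{\min_{i\in Z}(M\lambda)_i:\ \|\lambda\|_1\le1,\ (M\lambda)_i=0\text{ for all }i\in F\Big\}.$$
This number is positive, as we recall in Appendix C.

**Theorem 4.3.** *Let $M\in[-1,1]^{m\times N}$ have $F\neq\emptyset$ and $Z\ne\emptyset$. Then $G_t=\Theta(1/t)$, and*
$$\frac{\kappa}{\nu\gamma_\infty^2}\le\limsup_{t\to\infty}\,tR_t\le\frac1{\kappa\nu\gamma_\infty^2}.\tag{4}$$
*Moreover,*
$$(1-o(1))\frac{\ln t}{\gamma_\infty}\le\|\lambda_t\|_1\le(1+o(1))\frac{\ln t}{\kappa\gamma_\infty},\qquad \liminf_{t\to\infty}\ \min_{i\in Z}\frac{(M\lambda_t)_i}{\|\lambda_t\|_1}\ge\kappa\gamma_\infty .\tag{5}$$

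As $\nu\to0$, the ratio of the two sides of (4) tends to one, and the margin guarantee tends to $\gamma_\infty$. For standard AdaBoost, (4) places $\gamma_\infty^2\limsup tR_t$ in $[1/2,2]$.

**Proposition 4.4.** *For $\nu=1$, neither endpoint of this interval can be improved, even for binary matrices.*

## 5 Limitation

The quantity $\gamma_*$ is a minimum over all separable subsamples, so it can be pessimistic for a particular run. Theorem 4.3 describes each dataset more accurately, but only asymptotically. A factor $2^{O(m)}$ remains between our worst-case bounds, and for the logistic loss we prove only an upper bound. Our results concern convergence to the infimum. They do not address the first conjecture of [8], on reference combinations of bounded norm.

## 6 Conclusion

We have shown that the smallest margin of a separable subsample controls the convergence of AdaBoost on every dataset. This proves the conjectured rate of convergence to the optimal loss, and the resulting worst-case bound has the correct leading exponent. On a fixed dataset with a sublinear rate, the margin outside the hard core determines the asymptotic constant within a factor of four.

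## A Proof of Theorem 3.5

**Proof of Lemma 3.1.** We drop the index $t$ and may assume $\delta>0$. By convexity, $e^{-\alpha x}\le\cosh\alpha-x\sinh\alpha$ for $x\in[-1,1]$. Hence
$$L_{t+1}/L_t\le\cosh\alpha-\delta\sinh\alpha=\cosh(a-\alpha)/\cosh a .$$
Convexity of $\cosh$ bounds this ratio by $1-\nu+\nu\sqrt{1-\delta^2}\le1-\nu\delta^2/2$. Concavity of $\tanh$ on $[0,a]$ gives
$$\ln\frac{\cosh a}{\cosh(a-\alpha)}=\int_{a-\alpha}^a\tanh x\,dx\ge\frac\delta a\int_{a-\alpha}^ax\,dx=\kappa\alpha\delta .$$
Finally, $\cosh a\ge\cosh(a-\alpha)\cosh\alpha$. ∎

**Lemma A.1.** *Every $w\in\mathbb R^m$ with $w\ge0$ can be written as $w=u+v$, where*
$$u,v\ge0,\qquad M^\top u=0,\qquad \gamma_*\|v\|_1\le\|M^\top w\|_\infty .$$

**Proof.** Let $u$ maximize $\sum_iu_i$ over the nonempty compact set $\{u:0\le u\le w,\ M^\top u=0\}$. Put $v=w-u$. If $v=0$, we are done. Otherwise, let $I$ be the support of $v$.

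Suppose that $\gamma(I)=0$. By (2), some probability vector $p$ supported in $I$ has $M^\top p=0$. Then $u+\eta p$ is feasible for small $\eta>0$, which contradicts maximality. So $I$ is separable, and (2) gives
$$\|M^\top w\|_\infty=\|M^\top v\|_\infty\ge\gamma(I)\|v\|_1\ge\gamma_*\|v\|_1.\qquad∎$$

**Lemma A.2.** *Let $w\ge0$ have nonempty support $J$, and let $g=\|M^\top w\|_\infty$. For every $\mu\in\mathbb R^N$,*
$$\sum_iw_i-\sum_iw_ie^{-(M\mu)_i}\le\min\Big\{\frac g{\gamma_*},\ \frac{g^2}{\gamma_*^2\min_{i\in J}w_i}\Big\}.$$

**Proof.** Take $u,v$ from Lemma A.1. We claim that for $i\in J$ and every real $x$,
$$w_ie^{-x}+u_ix\ge w_i-v_i^2/w_i.\tag{6}$$
If $u_i=0$, the right side is zero and the claim holds. Otherwise, the minimum of the left side over $x$ is
$$u_i+u_i\ln(w_i/u_i)\ge u_i+u_i(1-u_i/w_i)=w_i-v_i^2/w_i .$$

Now sum (6) over $J$ with $x=(M\mu)_i$. The linear terms cancel because $M^\top u=0$. The difference in the lemma is therefore at most $\sum_{i\in J}v_i^2/w_i$. This sum is at most $\|v\|_1$, since $v\le w$. It is also at most $\|v\|_1^2/\min_{i\in J}w_i$. Finally, $\|v\|_1\le g/\gamma_*$. ∎

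Proposition 3.4 follows by taking $w=w(\lambda)$ and the supremum over $\mu$.

**Proof of Theorem 3.5.** Lemma 3.1 and Proposition 3.4 give
$$G_k-G_{k+1}\ge\frac{\nu g_k^2}{2L_k}\ge\frac{\nu\gamma_*^2}{2}\cdot\frac{G_k^2}{L_k}.\tag{7}$$
Let $\phi(x)$ be either $1/x$ or $L^*/x+\ln(1/x)$. Both functions are convex, decreasing and nonnegative on $(0,1]$. Since $L_k=L^*+G_k\le1$, both satisfy $|\phi'(G_k)|\ge L_k/G_k^2$ whenever $G_k>0$.

Suppose that $G_t>\varepsilon$. For every $k<t$, convexity and (7) give $\phi(G_{k+1})\ge\phi(G_k)+\nu\gamma_*^2/2$. Hence $\phi(\varepsilon)>\phi(G_t)\ge t\nu\gamma_*^2/2$. It follows that $T(\varepsilon)\le\lceil2\phi(\varepsilon)/(\nu\gamma_*^2)\rceil$. ∎

**Lemma A.3.** *If a system $Px\ge\mathbf 1$ is feasible, it has a solution consisting of $C^{-1}\mathbf 1$ padded with zeros, where $C$ is a nonsingular square submatrix of $P$.*

**Proof.** Keep a maximal independent set of columns of $P$. The column space is unchanged, so the system remains feasible. Its solution set now contains no line and therefore has a vertex. A maximal independent set of constraints that are tight at this vertex gives $C$. ∎

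**Proof of Corollary 3.7.** Let $I$ be separable, and apply Lemma A.3 to the rows in $I$. The matrix $C$ has order $k\le r$, and $|\det C|\ge1$ by integrality. By Cramer's rule and Hadamard's inequality, every coordinate of $C^{-1}\mathbf 1$ has magnitude at most $k^{k/2}$. So some $\lambda$ with $\|\lambda\|_1\le r^{r/2+1}$ satisfies $(M\lambda)_i\ge1$ on $I$. Thus $\gamma(I)\ge r^{-r/2-1}$, and Theorem 3.5 applies. ∎

## B Proof of Theorem 4.1

Let $x_t\in\mathbb R^n$ consist of the first $n$ coordinates of $M\lambda_t$, and let $y_t$ and $-y_t$ be the last two. Put $q_{t,i}=e^{-x_{t,i}}$ and $z_t=\sum_iq_{t,i}$. Then
$$mL_t=z_t+2\cosh y_t .$$
Using large multiples of a separating combination in both column blocks shows that $L^*=2/m$.

The signed columns of $M$ are the vectors $(c,\sigma,-\sigma)$, where $c$ is a signed column of $A$ and $\sigma=\pm1$ is chosen independently of $c$. The inner product of such a vector with $mw(\lambda_t)$ is $\langle c,q_t\rangle-2\sigma\sinh y_t$. AdaBoost maximizes the two terms separately. By (2), its choice satisfies
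$$\langle c_t,q_t\rangle\ge\gamma z_t,\qquad \sigma_ty_t=-|y_t|.\tag{8}$$

**Step 1: the path length determines $z_t$ up to a polynomial factor.** We show that
$$e^{-\gamma s_t}\le z_t\le\frac{m^3}4e^{-\gamma s_t}.\tag{9}$$
We have $x_t=A\mu$ for some $\mu$ with $\|\mu\|_1\le s_t$. Hence $\min_ix_{t,i}\le\gamma s_t$, which gives the lower bound.

For the upper bound, note that $\alpha-\tanh\alpha\le\ln\cosh\alpha$ for $\alpha\ge0$, as is seen by comparing derivatives. By (8) and $\gamma\le1$,
$$\frac{z_{t+1}}{z_t}\le\cosh\alpha_t\,(1-\gamma\tanh\alpha_t)\le e^{-\gamma\alpha_t}\cosh^2\alpha_t .$$
Lemma 3.1 gives $\prod_k\cosh\alpha_k\le1/L^*=m/2$. Since $z_0=n\le m$, (9) follows.

**Step 2: $z_t$ bounds the gap.** We prove by induction that $2\sinh|y_t|\le z_t$. This holds at $t=0$. By (8), $\sigma_ty_{t+1}=\alpha_t-|y_t|$.

If $\alpha_t\le|y_t|$, then
$$2\sinh|y_{t+1}|=2\sinh(|y_t|-\alpha_t)\le2e^{-\alpha_t}\sinh|y_t|\le e^{-\alpha_t}z_t\le z_{t+1}.$$
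If $\alpha_t>|y_t|$, then $\sigma_ty_{t+1}=|y_{t+1}|$. Since $M$ is binary, the selected column has normalized correlation $\tanh(a_t-\alpha_t)\ge0$ after the step. Therefore $2\sinh|y_{t+1}|\le\langle c_t,q_{t+1}\rangle\le z_{t+1}$.

Since $\cosh y-1\le\sinh|y|$, we obtain $mL_t\le2+2z_t$. Hence
$$R_t\le z_t.\tag{10}$$

**Step 3: the gap bounds the remaining squared steps.** A step of length $a_t$ would give loss $L_t/\cosh a_t$, and this is at least $2/m$. So $\cosh a_t\le m/2$ and $a_t\le\ln m$. Lemma 3.1 and the inequality $\tanh a\ge a/(1+a)$ now give
$$R_t-R_{t+1}\ge\frac{\alpha_t\delta_t}2\ge\frac{\alpha_t^2}{2\nu(1+\ln m)}.\tag{11}$$

**Step 4: the last part of the path.** Let $T=T(\varepsilon)$. By (9), $e^{-\gamma s_T}\le z_T\le m\varepsilon$. The assumption on $\varepsilon$ implies
$$\gamma s_T\ge1,\tag{12}$$
and this is the only place where we use it.

Let $\tau<T$ be the largest index with $\gamma s_\tau\le\gamma s_T-1$. Since $\gamma\alpha_\tau\le\ln m$, we have $\gamma s_\tau\ge\gamma s_T-1-\ln m$. By (9) and (10), $R_\tau\le(e/4)m^5\varepsilon$. The Cauchy–Schwarz inequality and (11) give
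$$\frac1{\gamma^2}\le(s_T-s_\tau)^2\le T\sum_{t=\tau}^{T-1}\alpha_t^2\le T\nu\,\frac e2(1+\ln m)\,m^5\varepsilon\le T\nu m^6\varepsilon ,$$
where the last inequality holds for $m\ge3$. ∎

**Proof of Corollary 4.2.** The upper bound is Corollary 3.7. For the lower bounds we use the following result of Alon and Vu [1]:

*There is an absolute constant $c$ such that, for every $n$, some invertible $n\times n$ matrix with entries $\pm1$ has an inverse with an entry of magnitude at least $n^{n/2}2^{-cn}$.*

Let $b$ be the row of the inverse that contains this entry. Negate row $i$ of the matrix whenever $b_i<0$, and call the result $A$. It is invertible, so its rows are separable. Also, $A^\top|b|$ is a standard basis vector. By (2),
$$0<\gamma\le1/\|b\|_1\le n^{-n/2}2^{cn}.$$
Theorem 4.1 with $n=m-2$ gives the first lower bound.

For the second, take $n=\lfloor(m-2)/2\rfloor$, so that $m\le4n$. Let $p$ attain the minimum in (2) for $A$. Form a matrix with exactly $m-2$ rows by repeating row $i$ of $A$ at least $\lfloor np_i\rfloor+1$ times. Its margin is still $\gamma$. Apply (3) to this matrix, and write $x_{T,i}$ for the common margin of the copies of row $i$. By Jensen's inequality,
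$$4n\varepsilon\ge z_T\ge n\sum_{i=1}^np_ie^{-x_{T,i}}\ge ne^{-\gamma s_T}.$$
Thus (12) holds for $\varepsilon\le1/11$, and the proof of Theorem 4.1 again gives $T\ge(\nu m^6\gamma^2\varepsilon)^{-1}$. ∎

## C Proof of Theorem 4.3

In this proof, $c,C>0$ and all implicit constants may depend on the run but not on $t$.

Tucker's theorem [15] states that for every matrix $M$ there are $\bar u\ge0$ and $\bar\lambda$ with
$$M^\top\bar u=0,\qquad M\bar\lambda\ge0,\qquad \bar u+M\bar\lambda>0 .$$
Every $u\ge0$ with $M^\top u=0$ is orthogonal to $M\bar\lambda$. Hence $\bar u$ has support $F$ and $M\bar\lambda$ has support $Z$. This has three consequences, which form the decomposition used in [8, 13].

- We have $\gamma_\infty>0$.
- We have $L^*=\inf_\lambda\sum_{i\in F}w_i(\lambda)$, since multiples of $\bar\lambda$ can be added to any $\lambda$.
- The margins on $F$ are bounded on $\{L\le1\}$. Indeed, each is at least $-\ln m$, and their $\bar u$-weighted sum is zero. In particular, $L^*>0$.

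Write $G_t=\omega_t+b_t$, where
$$\omega_t=\sum_{i\in Z}w_i(\lambda_t)>0,\qquad b_t=\sum_{i\in F}w_i(\lambda_t)-L^*\ge0 .$$
Theorem 3.5 gives $G_t\to0$. Since $L^*>0$, Lemma 3.1 gives $\delta_t\to0$. Testing the gradient against a maximizer in the definition of $\gamma_\infty$ gives
$$g_t\ge\gamma_\infty\omega_t>0.\tag{13}$$
It follows that $\alpha_t\sim\nu\delta_t$ and $\alpha_t=O(g_t)$.

**Step 1: the hard core contributes only to second order.** We have $\omega_t-\omega_{t+1}\le\alpha_t\omega_t$. Together with (7), this gives
$$b_{t+1}\le b_t-\frac\nu2g_t^2+\alpha_t\omega_t\le b_t-\frac\nu4g_t^2+C\omega_t^2.\tag{14}$$
Apply Lemma A.2 to the restriction of $w(\lambda_t)$ to $F$. These weights are bounded below, and their image under $M^\top$ has $\ell_\infty$ norm at most $g_t+\omega_t$. Hence $b_t=O(g_t^2+\omega_t^2)$. Substituting this into (14) gives, for some $c\in(0,1)$,
$$b_{t+1}\le(1-c)b_t+C\omega_t^2 .$$

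Since $e^{-\alpha_t}\le\omega_{t+1}/\omega_t\le e^{\alpha_t}$ and $\alpha_t\to0$, the ratio $b_t/\omega_t^2$ is bounded. As $b_{t+1}\ge0$, (14) then gives $g_t=O(\omega_t)$. Therefore
$$1/\omega_{t+1}\le e^{\alpha_t}/\omega_t\le1/\omega_t+O(1).$$
We conclude that $\omega_t=\Omega(1/t)$ and $R_t\sim\omega_t/L^*$. With Theorem 3.5, each of $G_t$, $R_t$ and $\omega_t$ is $\Theta(1/t)$.

**Step 2: the upper bounds.** By (13) and Step 1, $\delta_t\ge(1-o(1))\gamma_\infty R_t$. Lemma 3.1 gives
$$R_t-R_{t+1}\ge\kappa\alpha_t\delta_t\ge\kappa\nu\delta_t^2.\tag{15}$$
Hence
$$\frac1{R_{t+1}}-\frac1{R_t}\ge(1-o(1))\kappa\nu\gamma_\infty^2,\qquad \ln\frac{R_t}{R_{t+1}}\ge(1-o(1))\kappa\gamma_\infty\alpha_t .$$
Summing the first inequality gives the upper bound in (4). Summing the second gives
$$\|\lambda_t\|_1\le s_t\le(1+o(1))\frac{\ln t}{\kappa\gamma_\infty}.$$

**Step 3: the norm and the margin.** The margins on $F$ are bounded. Hence $\lambda_t$ is within a bounded distance of the subspace on which they all vanish. By the definition of $\gamma_\infty$,
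$$\min_{i\in Z}(M\lambda_t)_i\le\gamma_\infty\|\lambda_t\|_1+O(1).$$
The left side equals $\ln(1/\omega_t)+O(1)=\ln t+O(1)$. Together with Step 2, this proves (5).

**Step 4: the lower bound in (4).** Let $K=\limsup tR_t$. By (15) and $\alpha_t\sim\nu\delta_t$,
$$\alpha_t^2\le(1+o(1))\frac\nu\kappa(R_t-R_{t+1}).$$
Summation by parts gives $\sum_{k=1}^tk(R_k-R_{k+1})\le\sum_{k=1}^tR_k\le(K+o(1))\ln t$. By Step 3 and the Cauchy–Schwarz inequality,
$$(1-o(1))\frac{\ln^2t}{\gamma_\infty^2}\le\Big(\sum_{k=1}^t\alpha_k\Big)^2\le\Big(\sum_{k=1}^t\frac1k\Big)\Big(\sum_{k=1}^tk\alpha_k^2\Big)\le\Big(\frac{\nu K}\kappa+o(1)\Big)\ln^2t .$$
Thus $K\ge\kappa/(\nu\gamma_\infty^2)$. ∎

**Proof of Proposition 4.4.** For $\nu=1$ and a binary matrix, the selected column has zero correlation with the weights after its step.

*The endpoint $1/2$.* Take $A=(1)$ in (3). This is the three-example dataset of [8, 13], and it has $\gamma_\infty=1$. In the notation of Appendix B, $2\sinh|y_t|=z_t$ for $t\ge1$. Hence $\delta_t\sim z_t$ and $R_t\sim z_t/2$. Therefore
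$$R_t-R_{t+1}=-\tfrac12\ln(1-\delta_t^2)\sim2R_t^2,$$
and $tR_t\to1/2$.

*The endpoint $2$.* Let $A$ have $n=4k+1$ rows, and let its columns be all sign vectors with exactly $k$ negative entries. Uniform weights on each side of (2) show that its margin is $\gamma=(2k+1)/(4k+1)>1/2$.

Add rows of four types $(\xi,\zeta)\in\{\pm1\}^2$. Use $H+n$ copies of each type with $\xi=1$, and $H$ copies of each type with $\xi=-1$. We define two matrices on these rows.

- For each column $c$ of $A$ and each sign $\sigma$, the matrix $M'$ has a column equal to $c$ on the original rows and to $\sigma\xi$ on the added rows.
- The matrix $M$ has these columns and two more. They equal $1$ on the original rows and $\pm\zeta$ on the added rows.

In both matrices, the added rows form the hard core. We have $\gamma_\infty(M')=\gamma$ and $\gamma_\infty(M)=1$. Both have $L^*=4\sqrt{H(H+n)}/(4H+3n)$. Since $\cosh\alpha_t\le1/L^*$, we can choose $H$ so large that every step satisfies $\alpha_t<2\gamma-1$.

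We show by induction that AdaBoost on $M$ never selects the two extra columns. Use the weights $mw(\lambda_t)$. Let $q_t$ be their restriction to the original rows, let $z_t=\|q_t\|_1$, and let $B_t$ be the weighted sum of $\xi$ over the added rows. As long as the extra columns are unused, the weights do not depend on $\zeta$, so these columns have correlation $z_t$. The best signed column of $M'$ has correlation
$$\|A^\top q_t\|_\infty+|B_t|\ge\gamma z_t+|B_t| .$$

At $t=0$, we have $|B_0|=2n>z_0$. For $t\ge1$, let $c$ be the signed column of $A$ used in the previous round, and put $\rho=\langle c,q_{t-1}\rangle/z_{t-1}\ge\gamma$. Zero correlation after that step gives
$$|B_t|=|\langle c,q_t\rangle|\ge z_t\tanh(\operatorname{artanh}\rho-\alpha_{t-1})\ge(\gamma-\alpha_{t-1})z_t .$$
In both cases, a signed column of $M'$ has correlation strictly greater than $z_t$.

The run on $M$ is therefore also a run on $M'$. Theorem 4.3 applied to $M'$ gives $\limsup tR_t\ge1/(2\gamma^2)$. This tends to $2$ as $k\to\infty$, while $\gamma_\infty(M)=1$. ∎

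## D Decision Stumps and the Logistic Loss

**Proof of Proposition 3.8.** Suppose a function of one feature takes the values $f_1,\dots,f_q$ at the sorted sample values of that feature. On the sample it equals
$$\frac{f_1+f_q}2+\sum_{j<q}\frac{f_{j+1}-f_j}2\,h_j,$$
where $h_j$ is the stump that changes sign after the $j$-th value. A constant is also a stump on the sample. So the function is a combination of stumps with norm at most $m\max_j|f_j|$.

*Part 1.* It suffices to treat $d=2$. Let $I$ be separable. Consider the feasible system
$$y_i\big(f(x_{i,1})+\tilde f(x_{i,2})\big)\ge1\qquad(i\in I),$$
whose unknowns are the values of $f$ and $\tilde f$. Up to row signs, its matrix is the incidence matrix of a bipartite multigraph, so it is totally unimodular. In Lemma A.3, the entries of $C^{-1}$ therefore lie in $\{-1,0,1\}$. This gives a solution with $|f|,|\tilde f|\le m$, and hence a combination of stumps with norm at most $2m^2$. Thus $\gamma_*\ge1/(2m^2)$, and Theorem 3.5 applies.

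*Part 2.* Include the origin with both labels. For $j=1,\dots,k$, include $(j,0,j-1)$ and $(0,j,j-1)$ with label $+1$, and $(j,j,j)$ with label $-1$.

A combination $f$ that vanishes at the origin can be written as $f_1(x_1)+f_2(x_2)+f_3(x_3)$ with $f_1(0)=f_2(0)=f_3(0)=0$. It has margin at least $\theta>0$ on the other points exactly when, for all $j$,
$$f_1(j),f_2(j)\ge\theta-f_3(j-1),\qquad -f_3(j)\ge\theta+f_1(j)+f_2(j).$$
These conditions can be satisfied recursively. So the hard core consists of the two copies of the origin, and $L^*=2/m$.

The conditions also imply $-f_3(j)\ge3\theta-2f_3(j-1)$. Hence $|f(0,0,k)|\ge2^k\theta$. A combination of norm at most one is bounded by one everywhere, so $\gamma_\infty\le2^{-k}$. Since $G_t\sim L^*R_t$ and $\kappa\ge1/2$, the claim follows from (4). ∎

**Proof of Proposition 3.9.** Fix an iterate $\lambda$. Put $x=M\lambda$, $w_i=|\ell'(x_i)|/m$ and $g=\|M^\top w\|_\infty$. Since $\ell''\le1/4$, a step of length $4g$ decreases the loss by at least $2g^2$. The loss therefore stays at most $\ln2$, and $\ell(x_i)\le m$ for every $i$. From $|\ell'|=1-e^{-\ell}\ge\ell/(1+\ell)$, we get
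$$\ell(x_i)\le(m+1)|\ell'(x_i)| .$$

Take $u,v$ from Lemma A.1. The convex function
$$\mu\mapsto\frac1m\sum_i\frac{u_i}{w_i}\,\ell((M\mu)_i)$$
is everywhere at most the logistic loss. Its gradient at $\lambda$ is $-M^\top u=0$, so its value at $\lambda$ is a lower bound on the infimum of that loss. The gap $G$ at $\lambda$ therefore satisfies
$$G\le\frac1m\sum_i\frac{v_i}{w_i}\,\ell(x_i)\le(m+1)\|v\|_1\le\frac{(m+1)g}{\gamma_*}.$$
Each round thus decreases $G$ by at least $2\gamma_*^2G^2/(m+1)^2$. While $G$ remains positive, each round increases $1/G$ by at least $2\gamma_*^2/(m+1)^2$, which gives the stated bound. ∎
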